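# Shape Suffices: Mean-Zero Noise Can Select the Sparsest Interpolating Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of gradient noise is usually explained by flatness. HaoChen et al. (2021) proposed a second and possibly stronger bias, toward parameters at which the noise is small. We prove that for a suitable noise shape this second bias is exact $\ell_0$ minimization. The noise is Gaussian, mean-zero and independent of the data. Its scale on a weight $v$ is essentially $|v|^\alpha$ with $1/2<\alpha<1$, between spherical noise and label noise. For a general class of non-convex losses, gradient descent with this noise concentrates on the globally sparsest points of the component of interpolating solutions that it enters. In the quadratically-parameterized model, it recovers an $r$-sparse ground truth from $r+1$ samples, from arbitrarily large initialization. This number is exactly optimal, whereas label noise needs $\Omega(r\log d)$ samples. The guarantee of $r+1$ samples extends to wide networks of any depth with quadratically-parameterized weights, provided that gradient flow fits the data and the iterates are kept in a large ball. The positive results are asymptotic in the noise level.

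## 1 Introduction

An overparameterized model can fit its training data in many ways, and the noise in the optimizer affects which fit is found. HaoChen et al. (2021) showed that the shape of this noise can decide generalization. In the model $f_v(x)=\langle v^{\odot2},x\rangle$ on $\mathbb R^d$, label noise recovers an $r$-sparse ground truth from $\widetilde O(r^2)$ samples, while spherical noise need not even have a stationary distribution. They distinguished two effects: a bias toward flat minima, and a possibly stronger bias toward parameters where the noise covariance is small.

Later work explained the success of label noise by the first effect. Label noise decreases the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). In this model the trace is a weighted $\ell_1$ norm, which gives recovery from $O(r\log d)$ samples (Li et al., 2022). This leaves open whether the second effect can achieve more than flatness, and how much regularization mean-zero noise can provide.

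We show that mean-zero noise can minimize the number of nonzero parameters itself. Spherical noise perturbs a weight $v$ at scale $|v|^0$, and label noise at scale $|v|^1$. We study the scale $|v|^\alpha$ with $1/2<\alpha<1$, with a tiny floor that lets a vanished weight return. There are three main results.

1. In the quadratically-parameterized model, this noise recovers the ground truth from $r+1$ samples, with no explicit regularization (Theorem 2.1). No estimator succeeds with $r$ samples. Below order $r\log d$ samples, the ground truth is not even locally the flattest solution, and label noise fails under every schedule (Theorem 2.4).
2. For general smooth models, the noise selects the globally sparsest points of a compact connected component of the zero-loss set (Theorem 2.2). The component may be non-convex and singular.
3. For wide networks, the noise finds a two-layer interpolant with the fewest neurons, or a deep interpolant with the fewest weights. It identifies a teacher network from one more sample than the teacher has parameters, however wide the student is (Corollary 2.3).

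The mechanism differs from a drift along the zero-loss set. The noise traps small weights near zero, and each release from the trap is a rare event. In the stated range of $\alpha$, every release has the same probability to leading exponential order, regardless of the gradient and of how large the weight later becomes. The dynamics therefore charges a fixed price for each nonzero weight.

Our positive results are small-noise limits, as in Li et al. (2022), and we prove no polynomial bound on the running time. Such a bound should not be expected at this generality, since $\ell_0$ minimization is NP-hard (Natarajan, 1995). The noise is injected by design, and we make no claim that mini-batch noise has this shape.

### 1.1 Additional Related Works

The quadratically-parameterized model comes from Vaskevicius et al. (2019) and Woodworth et al. (2020). Pillaud-Vivien et al. (2022) showed that its label noise diffusion solves a weighted Lasso. Li et al. (2022) and Shalova et al. (2024) derived limiting dynamics for general noise on a smooth manifold of minimizers. The sparsest solutions are typically singular points of the zero-loss set, where these limits do not apply.

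The closest work in spirit is that of Chen et al. (2023). They gave local conditions under which multiplicative noise attracts the iterates to a subnetwork. Our result is global and determines the size of the selected subnetwork. Andriushchenko et al. (2023) argued heuristically that multiplicative noise tends to reduce the $\ell_0$ norm. Larsson (2026) studied isotropic noise along singular zero sets. Azizian et al. (2024) used large deviations to compare different components of critical points, whereas we select among the points of one component.

Sticky samplers (Bierkens et al., 2023) and Deep Rewiring (Bellec et al., 2018) obtain sparsity through explicit priors or rules for freezing weights. Buzaglo et al. (2024) showed that random interpolating networks with quantized weights generalize when the teacher is narrow.

Our proofs use several classical ideas: the embedded Markov chain of Freidlin and Wentzell (2012, Chapter 6), weak reversibility from simulated annealing (Hajek, 1988), and the counting of rare mutations (Young, 1993). Concave powers of the weights were used as potentials by HaoChen et al. (2021).

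## 2 Setup and Main Results

### 2.1 Setup and Backgrounds

**Parameterization.** The parameter $\theta=(\theta_1,\dots,\theta_d)$ consists of $d$ blocks in $\mathbb R^m$. A block may be one weight or all the weights of a neuron. We write $\operatorname{supp}\theta=\{k:\theta_k\ne0\}$ and $\|\theta\|_0=|\operatorname{supp}\theta|$.

**Loss function.** A $C^2$ loss $L\ge0$ is *admissible* if:

- $\nabla_kL(\theta)=0$ whenever $\theta_k=0$;
- on each ball, $L$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$.

The second condition holds for every real-analytic loss, and still holds after adding $(\|\theta\|^2-R^2)_+^3$. The consequences we use are listed in Lemma G.1.

When $m=1$, we also require $L$ to be even in each coordinate. We then identify $\theta$ with its coordinatewise absolute value, so sets, distances and components are taken in $[0,\infty)^d$.

**The quadratically-parameterized model.** Here $m=1$ and we write $v$ for $\theta$. The matrix $X\in\mathbb R^{n\times d}$, with $n<d$, has independent standard Gaussian entries and columns $X_k$. The ground truth $v^\star\ge0$ has support $S$ of size $r\ge1$, with arbitrary nonzero values. We set
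$$u=v^{\odot2},\qquad u^\star=(v^\star)^{\odot2},\qquad y=Xu^\star,\qquad L(v)=\tfrac1{4n}\|Xu-y\|^2 .$$

**Power-law noise.** Fix an exponent $\alpha$, a floor $\epsilon>0$ and $\beta\in(0,1]$. For $x\in\mathbb R^m$ let
$$\rho(x)=\sqrt{\|x\|^2+\epsilon^2},\qquad \Sigma(x)=\rho(x)^{2\alpha-2}\Big[(1-\beta)xx^\top+(\beta\|x\|^2+\epsilon^2)I_m\Big].$$
The variance is $\rho^{2\alpha}$ along $x$, and lies between $\beta\rho^{2\alpha}$ and $\rho^{2\alpha}$ in the other directions. For $m=1$ it is simply $(x^2+\epsilon^2)^\alpha$.

> **Algorithm 1: Gradient descent with power-law noise.** At each step, draw independent $\xi_k\sim\mathcal N(0,I_m)$ and update all blocks by
> $$\theta_k\leftarrow\theta_k-\eta\nabla_kL(\theta)+\sigma\sqrt\eta\,\Sigma(\theta_k)^{1/2}\xi_k .$$

We analyze the corresponding Itô diffusion
$$d\theta_k=-\nabla_kL(\theta)\,dt+\sigma\Sigma(\theta_k)^{1/2}dB_k. \tag{1}$$
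Its coefficients are locally Lipschitz. For fixed $\sigma,\epsilon$ and time horizon, Algorithm 1 therefore converges to (1) in probability as $\eta\to0$, up to the exit from any ball. Our positive results thus also hold for Algorithm 1 with sufficiently small $\eta$.

**Shape condition and scaling.** Let $\nu=\beta(m-1)$. Then $1+\nu$ is the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$ when $\epsilon=0$. Except in Theorem 2.4, we assume
$$1+\nu<2\alpha<2. \tag{2}$$
For $m=1$ this is $1/2<\alpha<1$. We tie the floor to the noise level by
$$\mu\triangleq\epsilon^{2\alpha-1-\nu}=e^{-\kappa/\sigma^2},$$
where $\kappa>0$ is a small constant.

**Notations.** Limits are taken as $\sigma\to0$ with everything else fixed, so every power of $\sigma$ is $\mu^{o(1)}$. Positive constants $c,C$ do not depend on $\sigma$. We write $\mathcal A$ for the generator of (1), and also use $\Sigma$ for the full block-diagonal covariance.

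### 2.2 Main Results

Our first result concerns the model of HaoChen et al. (2021).

**Theorem 2.1.** *In the quadratically-parameterized model, let $1/2<\alpha<1$ and $n\ge r+1$. The following holds for almost every $X$. For every initialization with no zero coordinate and every $\delta>0$, there is $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0)$,*
$$\Pr\Big(\big\|\,|v(\mu^{-3/2})|-v^\star\big\|\le\delta\Big)\to1 .$$

The sample size does not depend on $d$. This does not conflict with minimax lower bounds involving $r\log(d/r)$, which concern noisy labels.

The same noise has an exact implicit bias in general models.

**Theorem 2.2.** *Let $L$ be admissible and let $\Gamma$ be a compact connected component of $\{L=0\}$. Suppose that gradient flow from $\theta(0)$ approaches $\Gamma$. Let*
$$\Gamma^\star=\operatorname*{argmin}_{\theta\in\Gamma}\|\theta\|_0 .$$
*For every $\delta>0$ there is $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0)$ and $T_{\rm end}=\mu^{-d-1}$,*
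$$\frac1{T_{\rm end}}\int_0^{T_{\rm end}}\mathbf 1\{\operatorname{dist}(\theta(t),\Gamma^\star)\le\delta\}\,dt\to1\quad\text{in probability.}$$

In wide networks, $\Gamma$ contains a sparsest solution of the entire problem.

**Corollary 2.3.** *Let $f_\theta$ be a fully connected network with scalar output and real-analytic activation $\varphi$, parameterized in one of two ways:*

*(a) two layers, $f_\theta(x)=\sum_ko_k\varphi(\langle w_k,x\rangle)$, with $\varphi(0)=0$ and blocks $\theta_k=(o_k,w_k)$;*

*(b) any depth, with each weight written as $v_+^2-v_-^2$, and $m=1$.*

*Suppose that some $\theta^\star$ with $r$ nonzero blocks fits the $n$ training points, and that each hidden layer has width at least $n+r$. Suppose that gradient flow on the squared loss from $\theta(0)$ converges to an interpolant. Add $(\|\theta\|^2-R^2)_+^3$ to the loss. Then for all sufficiently large $R$, Theorem 2.2 applies and every point of $\Gamma^\star$ has at most $r$ nonzero blocks.*

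*If moreover $\theta^\star$ is a fixed teacher, the inputs are i.i.d. with a density, and $n\ge rm+1$, then almost surely every point of $\Gamma^\star$ computes the function $f_{\theta^\star}$.*

The added term vanishes on a ball of arbitrarily large radius and serves only to make $\Gamma$ compact. Case (a) covers tanh and GELU networks in their ordinary parameterization.

The next theorem shows that label noise cannot match these results, that the lower threshold in (2) cannot be reduced, and that $r+1$ is optimal.

**Theorem 2.4.**

*(a) There is a universal $c>0$ such that the following holds in the quadratically-parameterized model with probability at least $0.9$, if $d$ is large, $r\le\sqrt d$ and $r+1\le n\le cr\log d$. The point $v^\star$ is not a local minimizer of $\operatorname{tr}\nabla^2L$ on $\{L=0\}$. Moreover, for each initialization with no zero coordinate there is $\delta>0$ such that the label noise diffusion*
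$$dv=-\nabla L(v)\,dt+\sigma_t\,v\odot X^\top dB/\sqrt n$$
*almost surely satisfies $\||v(t)|-v^\star\|\ge\delta$ for all $t$, under every locally bounded adapted schedule $\sigma_t$. If $\int_0^\infty\sigma_t^2dt=\infty$, the lower limit of this distance is at least $\min_{k\in S}v_k^\star$.*

*(b) Suppose $0\le2\alpha<1+\nu$ and $\alpha<1$. Let $d=1$ and $L=(\|\theta\|^2-1)_+^3$, so that $\Gamma^\star=\{0\}$. If $\|\theta(0)\|=1$, then $\Pr(\|\theta(t)\|\le\delta)\le\delta^{1+\nu-2\alpha}$ for all $\sigma,\epsilon,t>0$ and $\delta\in(0,1)$.*

*(c) Fix $n\le r$. Let $u^\star$ have a uniformly random support of size $r$ and independent standard exponential nonzero entries. Every estimator finds $S$ from $(X,y)$ with probability tending to $0$ as $d\to\infty$.*

Theorem 2.1 and part (a) separate the two biases: power-law noise finds the ground truth in a regime where decreasing sharpness leads away from it.

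Part (b) applies in particular to noise that is isotropic within blocks of size $m\ge2$, for every $\alpha\in[0,1)$. For noise in this range, removing neurons requires both a small scale near zero and effective rank below two.

## 3 Analysis Overview of Power-Law Noise (Theorems 2.1 and 2.2)

### 3.1 Warm-up: A Single Weight

This subsection gives intuition only. The process $dv=\sigma(v^2+\epsilon^2)^{\alpha/2}dB$ has invariant density proportional to $(v^2+\epsilon^2)^{-\alpha}$. If $\alpha>1/2$, almost all the mass sits near zero. The mass at distance of order one is of order $\epsilon^{2\alpha-1}=\mu$.

Now add a gradient of size $O(|v|)$. If $\alpha<1$, this changes the density by a factor $\exp(O(|v|^{2-2\alpha}/\sigma^2))$, uniformly in $\epsilon$, so an active weight still costs one factor of $\mu$. If $\alpha=1$, the gradient changes the power of $\epsilon$, and the price depends on the data. This explains both ends of (2).

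The full diffusion is generally not reversible, and we have no formula for its stationary law. We instead prove matching upper and lower bounds on transition probabilities. Define
$$q=1-\nu,\qquad a=(\sigma^3\mu)^{1/q},\qquad b=\sigma^{2/(1-\alpha)}.$$
Condition (2) gives $0<2-2\alpha<q$. Since $(\epsilon/a)^q=\epsilon^{2-2\alpha}/\sigma^3$, we have $\epsilon\ll a\ll b\ll1$. A block is *off* if its norm is at most $a$. It *switches on* when its norm reaches $b$.

### 3.2 Stage 0: Blocks Rarely Switch On

**Theorem 3.1.** *Fix a ball. Suppose the blocks in $J$ are off at time $0$, and let $T\ge1$. The probability that each of them switches on by time $T$, before $\theta$ leaves the ball, is at most $(T\mu^{1-o(1)})^{|J|}$.*

The proof multiplies one supermartingale per block. The noises of different blocks are independent, so the product is again a supermartingale.

### 3.3 Stage 1: Moving Along the Zero-Loss Set

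For a point $\theta'$, let $\mathcal R(\theta')$ be the set of $\theta$ within distance $\sqrt\sigma$ of $\theta'$ whose blocks outside $\operatorname{supp}\theta'$ are off. The next theorem says that, to leading order, switching blocks on is the only cost of following a path.

**Theorem 3.2.** *Let $\phi:[0,1]\to\{L=0\}$ be a continuous definable path with $\operatorname{supp}\phi(t)\subseteq A$ for all $t$. For all $\gamma,\delta>0$ there is $\delta_0>0$ such that the following holds for small $\sigma$. From every point within $\delta_0$ of $\phi(0)$, with probability at least*
$$\mu^{|A|-\|\phi(0)\|_0+\gamma},$$
*the diffusion reaches $\mathcal R(\phi(1))$ by time $1/\sigma$ while staying within $\delta$ of the path.*

### 3.4 Stage 2: A Nearly Reversible Chain on Sparse Solutions

Let $\Gamma_A=\{\theta\in\Gamma:\operatorname{supp}\theta\subseteq A\}$. A *cell* is a connected component of some $\Gamma_A$ all of whose points have support exactly $A$. There are finitely many cells $C_1,\dots,C_N$, with supports $A_1,\dots,A_N$. They are compact and pairwise disjoint, and $\Gamma^\star$ is the union of those with smallest $|A_i|$.

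Every component of every $\Gamma_A$ contains a cell. Indeed, take a point of that component with smallest support $A'$, and take its component in $\Gamma_{A'}$.

Define the symmetric matrix
$$H_{ij}=\min\{|A|:\ C_i\text{ and }C_j\text{ lie in the same component of }\Gamma_A\}\le d .$$
Let $\mathcal R_i=\bigcup_{\theta'\in C_i}\mathcal R(\theta')$ and $\mathcal R=\bigcup_i\mathcal R_i$. The sets $\mathcal R_i$ are compact, and disjoint for small $\sigma$.

Fix $\gamma\in(0,1/8)$ and set $T=\mu^{-\gamma}$. A *round* starts in $\mathcal R$ and ends at the first visit to $\mathcal R$ at or after time $T$. Given a neighborhood $U$ of $\Gamma$, a round is *regular* if it ends by time $2T$ without leaving $U$.

**Theorem 3.3.** *For every small $\delta>0$ there are a bounded neighborhood $U$ of $\Gamma$ and $\kappa_0>0$ such that the following hold for all $\kappa<\kappa_0$, all $\gamma\in(0,1/8)$ and small $\sigma$. In (a)–(c), the round starts at any point of $\mathcal R_i$.*

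*(a) The round is irregular with probability at most $\mu^{d+2}$.*

*(b) Let $J$ be the set of blocks outside $A_i$ that switch on during the round. For $l\ge1$, $\Pr(\text{regular},\,|J|\ge l)\le\mu^{l(1-2\gamma)}$. A regular round stays within $\delta$ of the component of $\Gamma_{A_i\cup J}$ containing $C_i$, and ends in $\mathcal R_j$ for a cell $C_j$ contained in this component.*

*(c) The probability that the round is regular and ends in $\mathcal R_j$ lies between $\mu^{H_{ij}-|A_i|+2d\gamma}$ and $\mu^{H_{ij}-|A_i|-2d\gamma}$.*

*(d) If gradient flow from $\theta(0)$ approaches $\Gamma$, the diffusion reaches $\mathcal R$ by time $3T$ with probability tending to one.*

Call a regular round with $J=\emptyset$ *quiet*. A quiet round stays within $\delta$ of $C_i$ and ends in $\mathcal R_i$.

Since $H$ is symmetric, part (c) gives approximate detailed balance for the weights $\mu^{|A_i|}$. These weights concentrate on the sparsest cells, which leads to Theorem 2.2 (Section D).

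For Theorem 2.1, the cells correspond to the vertices of $\{u\ge0:Xu=y\}$. Every wrong vertex can be left by switching on one coordinate, but leaving the ground truth takes at least two. The polyhedron can be unbounded, so we also need the iterates to return from large norms. Section E proves this with a potential that gradient flow conserves and the noise decreases.

## 4 Analysis Overview of the Negative Results (Theorem 2.4)

Under label noise, the projection of $\log|v|$ onto $\ker X$ moves in a fixed direction, a structure identified by Pillaud-Vivien et al. (2022). Suppose $u^\star$ does not minimize the corresponding weighted $\ell_1$ norm. Then some linear function of $\log|v|$ never decreases, although it tends to $-\infty$ at $v^\star$. We show that this happens below order $r\log d$ samples by ruling out every dual certificate.

Part (b) uses the invariant measure of the radial process, and part (c) is a posterior calculation. The proofs are in Section F.

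## 5 Conclusion

A data-independent, mean-zero noise can make gradient descent select the sparsest interpolating model. This bias succeeds where flatness fails, and it attains the exact optimal sample size for sparse regression. Quantitative running times, and the boundary case $2\alpha=1+\nu$, remain open.

## References

- M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.
- W. Azizian, F. Iutzeler, J. Malick, P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. ICML, 2024.
- G. Bellec, D. Kappel, W. Maass, R. Legenstein. Deep Rewiring: Training very sparse deep networks. ICLR, 2018.
- J. Bierkens, S. Grazzi, F. van der Meulen, M. Schauer. Sticky PDMP samplers for sparse and local inference problems. Statistics and Computing, 2023.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. COLT, 2020.
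- G. Buzaglo et al. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. ICML, 2024.
- F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. NeurIPS, 2023.
- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. Duke Mathematical Journal, 1996.
- M. Freidlin, A. Wentzell. Random Perturbations of Dynamical Systems. Springer, third edition, 2012.
- B. Hajek. Cooling schedules for optimal annealing. Mathematics of Operations Research, 1988.
- J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma. Shape matters: Understanding the implicit bias of the noise covariance. COLT, 2021. arXiv:2006.08680.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.
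- M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. Les Équations aux Dérivées Partielles, 1963.
- B. K. Natarajan. Sparse approximate solutions to linear systems. SIAM Journal on Computing, 1995.
- L. Pillaud-Vivien, J. Reygner, N. Flammarion. Label noise (stochastic) gradient descent implicitly solves the Lasso for quadratic parametrisation. COLT, 2022.
- A. Shalova, A. Schlichting, M. Peletier. Singular-limit analysis of gradient descent with noise injection. arXiv:2404.12293, 2024.
- E. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. Journal of Nonlinear Science, 2002.
- T. Vaskevicius, V. Kanade, P. Rebeschini. Implicit regularization for optimal sparse recovery. NeurIPS, 2019.
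- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- H. P. Young. The evolution of conventions. Econometrica, 1993.

## A Proof of Stage 0 (Theorem 3.1)

Let $\mathcal A_0=\frac{\sigma^2}2\operatorname{tr}(\Sigma\nabla^2\,\cdot\,)$ be the generator of one block without drift. We write radial functions as functions of $s=\|x\|$.

**Lemma A.1.** *Fix $G\ge0$. For small $\sigma$ there is a smooth increasing radial function $f$ on $\{s\le b\}$ with $f(0)=0$ and*
$$\mathcal A_0f+Gsf'=\sigma^2/2,\qquad f(a)\le C\sigma^3,\qquad f(b)\ge\mu^{-1+o(1)}.$$

*Proof.* Let
$$\Lambda(s)=\frac{2G}{\sigma^2}\int_0^st\rho(t)^{-2\alpha}dt,\qquad w(s)=s^{m-1}\rho(s)^{\nu-m+1}e^{\Lambda(s)}.$$
On $[0,b]$ we have $0\le\Lambda\le Cb^{2-2\alpha}/\sigma^2\le1$. For radial $f$,
$$\mathcal A_0f+Gsf'=\frac{\sigma^2}2\rho^{2\alpha}\Big[f''+\frac{(m-1)(\beta s^2+\epsilon^2)}{s\rho^2}f'+\Lambda'f'\Big]=\frac{\sigma^2}2\rho^{2\alpha}\frac{(wf')'}w.$$
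Set $f'(s)=w(s)^{-1}\int_0^sw\rho^{-2\alpha}$. This solves the equation. It extends to a smooth odd function of $s$, so $f(\|x\|)$ is smooth at the origin.

Since $w$ is nondecreasing, $f'(s)\le s\epsilon^{-2\alpha}$, and so $f(\epsilon)\le\epsilon^{2-2\alpha}=\epsilon^q/\mu$. For $s\in[\epsilon,b]$ we have $w(s)\asymp s^\nu$. By (2), also $\int_0^sw\rho^{-2\alpha}\asymp\epsilon^{1+\nu-2\alpha}=1/\mu$. Hence $f(s)\asymp s^q/\mu$ on $[2\epsilon,b]$, which gives both bounds. ∎

*Proof of Theorem 3.1.* Admissibility gives $\|\nabla_kL\|\le G\|\theta_k\|$ on the ball, for some $G$. Let $\tau_k$ be the minimum of $T$, the exit time from the ball, and the time at which block $k$ switches on. By Lemma A.1,
$$Y_k(t)=T-t\wedge\tau_k+f(\|\theta_k(t\wedge\tau_k)\|)$$
is a bounded nonnegative Itô process with nonpositive drift, and $Y_k(0)\le2T$.

Different $Y_k$ have zero covariation, so $\prod_{k\in J}Y_k$ is a supermartingale. On the event in the theorem, its value at time $T$ is at least $f(b)^{|J|}$. The probability is therefore at most $(2T/f(b))^{|J|}$. ∎

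## B Proof of Stage 1 (Theorem 3.2)

We first show how one block can switch on or off. Direct differentiation gives, for $p>0$,
$$\mathcal A_0\rho^p=\frac{\sigma^2p}2\,\rho^{p+2\alpha-4}\big[(p-q)s^2+m\epsilon^2\big]. \tag{3}$$

**Lemma B.1.** *Let $\gamma\in(0,1)$. For every sufficiently small fixed $\delta>0$ and small $\sigma$, a block without drift started anywhere in $\{s\le\delta\}$ reaches norm $\delta$ by time $2$ with probability at least $\mu^{1+\gamma}$.*

*Proof.* By Lemma A.1 with $G=0$, the expected time to reach $\{s\ge a\}$ is at most $2f(a)/\sigma^2=O(\sigma)$. So this happens by time $1$ with probability at least $1/2$. Restart the process there.

Let $h=\rho^q\exp(K\rho^{1-\alpha}/\sigma^2)$, where $(1-\alpha)^2K^2=8\kappa$. For $s\ge\epsilon$ and integers $j\ge0$, equation (3) gives
$$\mathcal A_0\rho^{q+j(1-\alpha)}\ge\tfrac{\sigma^2}4(1-\alpha)^2j(j-1)\rho^{q+(j-2)(1-\alpha)}.$$
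Summing the exponential series yields $\mathcal A_0h\ge(2\kappa/\sigma^2)h$.

Thus $e^{-2\kappa t/\sigma^2}h$ is a submartingale until the exit from $\{a/2<s<\delta\}$. Let $P$ be the probability of exiting through $s=\delta$ by time $1$. Optional stopping gives
$$h(a)\le h(a/2)+h(\delta)(P+\mu^2).$$
We have $h(a)-h(a/2)\ge ca^q=c\sigma^3\mu$. For small fixed $\delta$, we also have $h(\delta)\le\exp(2K\delta^{1-\alpha}/\sigma^2)\le\mu^{-\gamma/2}$. Hence $P\ge c\sigma^3\mu^{1+\gamma/2}-\mu^2\ge2\mu^{1+\gamma}$. ∎

**Lemma B.2.** *Fix $\lambda,\delta>0$ and give one block the drift $-\lambda\rho(x)^{\alpha-1}x$. There is $\delta'>0$ such that, for small $\sigma$ and any start in $\{s\le\delta'\}$, the following has probability at least $1/2$: the norm stays below $\delta$ during $[0,2]$, and the block is off during $[1,2]$ except for a set of times of measure at most $1/(2d)$.*

*Proof.* Fix $p\in(2-2\alpha,q)$ and $K\ge1$ with $(q-p)K^2\ge2m$. On $\{s\ge K\epsilon\}$, equation (3) shows that the generator applied to $\rho^{1-\alpha}$ is at most
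$$-\lambda(1-\alpha)s^2/\rho^2\le-\lambda(1-\alpha)/2.$$
By optional stopping, if $\delta'$ is small, then with probability at least $3/4$ the block enters $\{s\le K\epsilon\}$ before time $1$ and before reaching norm $\delta$.

Let $p'=p+2\alpha-2>0$. By (3), the generator applied to $\rho^p$ is everywhere at most
$$C\sigma^2\epsilon^{p'}-c\sigma^2a^{p'}\mathbf 1\{s>a\}.$$
During the next two time units, the expected time spent in $\{s>a\}$ is therefore at most
$$\frac{C(\epsilon^p+\sigma^2\epsilon^{p'})}{\sigma^2a^{p'}}=C(\epsilon/a)^{p'}\big(1+\epsilon^{2-2\alpha}/\sigma^2\big)\to0 .$$
The probability of reaching norm $\delta$ in that period is at most $C(\epsilon^p+\epsilon^{p'})/\delta^p\to0$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 3.2.* Let $j=|A|-\|\phi(0)\|_0$. It suffices to prove the bound $\mu^{j+(d+3)\gamma}$ for $\gamma<1$. Choose $\chi>0$ with
$$\chi\le2\gamma\kappa,\qquad (\gamma\kappa)^2/(2\chi)\ge(2d+1)\kappa.$$
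We replace $-\nabla L$ by a drift $g$ under which the blocks are independent, and then apply Lemma G.3.

*Choice of curves.* Use the coordinates $z(x)=x/\|x\|^\alpha$, with $z(0)=0$. Any Lipschitz curve $\psi$ in $\mathbb R^m\setminus\{0\}$ satisfies
$$\|\psi'\|\le\|\psi\|^\alpha\,\|z(\psi)'\|/(1-\alpha). \tag{4}$$
The curve $(z(\phi_k))_k$ is continuous and definable, so it has finite length by Lemma G.1. Traverse it at constant speed over a fixed time $T_0$. Its energy $\int\sum_k\|z(\phi_k)'\|^2dt$ is then $O(1/T_0)$. We continue to write $\phi(0),\phi(1)$ for the endpoints.

For $k\in A$, define $\psi_k$ by $z(\psi_k)=z(\phi_k)+e_k$, where $e_k$ is small and chosen so that $\psi_k$ never vanishes. For $m\ge2$ this is possible because a curve of finite length has Lebesgue measure zero. For $m=1$, take $e_k>0$.

*The new drift.* We say that a block *follows* a curve if its drift is the velocity of that curve. There are three phases.

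1. The first phase lasts three time units. A block with $\phi_k(0)\ne0$ follows the segment, in $z$ coordinates, from its starting point to $\psi_k(0)$. A block in $A$ with $\phi_k(0)=0$ has no drift until its norm reaches $\|\psi_k(0)\|$. If this happens by time $2$, it then follows a great circle to $\psi_k(0)$, arriving at time $3$. For $m=1$ no rotation is needed, and a negative block uses the mirror images of all later curves.
2. During the next $T_0$ time units, each block in $A$ follows $\psi_k$. Blocks outside $A$ have no drift in the first two phases.
3. The last phase lasts two time units. A block with $\phi_k(1)\ne0$ follows the $z$-segment to $\phi_k(1)$ during the first unit and then has no drift. Every other block has the drift of Lemma B.2.

Call the resulting law $Q$. Let $\mathcal E$ be the event that:

- the $j$ blocks in phase 1 reach their target norms by time $2$;
- each block remains within $\sigma^{2/3}$ of its prescribed curve, where a resting block has a constant curve;
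- the conclusion of Lemma B.2, with radius $\delta/(2d)$, holds in phase 3 for every block outside $\operatorname{supp}\phi(1)$.

The deviation from a prescribed curve is a martingale with quadratic variation $O(\sigma^2)$. The second requirement therefore has conditional probability tending to one. If the $e_k$ and then $\delta_0$ are small enough, independence and Lemmas B.1 and B.2 give
$$Q(\mathcal E)\ge4^{-d}\mu^{j(1+\gamma)}.$$
On $\mathcal E$, the process stays within $\delta$ of the path. At some time in the last unit interval, all blocks outside $\operatorname{supp}\phi(1)$ are off simultaneously. So the process visits $\mathcal R(\phi(1))$ by time $T_0+5\le1/\sigma$.

*Cost of the change of drift.* The curves followed stay away from zero uniformly in $\sigma$. Using $\Sigma\succeq\beta\rho^{2\alpha}I$ and (4), on $\mathcal E$ we get
$$\int g^\top\Sigma^{-1}g\,dt\le C\Big(T_0^{-1}+\lambda^2+\max_k\|e_k\|^2+\delta_0^2\Big).$$
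Choose $T_0$ and $\lambda$ so that the first two terms contribute at most $\chi/8$.

The function $\sum_k\|\nabla_kL\|^2/\|\theta_k\|^{2\alpha}$, with terms set to zero where $\theta_k=0$, is continuous because $\alpha<1$. It vanishes on $\{L=0\}$. After shrinking $\delta$, we therefore have $\int\nabla L^\top\Sigma^{-1}\nabla L\,dt\le\chi/4$ on $\mathcal E$. Finally choose the $e_k$, and then $\delta_0$, small enough for all the requirements above. This gives
$$\int(g+\nabla L)^\top\Sigma^{-1}(g+\nabla L)\,dt\le\chi\quad\text{on }\mathcal E.$$
Lemma G.3 with $x=\gamma\kappa$ now yields
$$\Pr(\mathcal E)\ge\mu^{2\gamma}\big(4^{-d}\mu^{j(1+\gamma)}-\mu^{2d+1}\big)\ge\mu^{j+(d+3)\gamma}.\qquad∎$$

## C Proof of Stage 2 (Theorem 3.3)

Take $\delta$ so small that, for each $A$, distinct components of $\Gamma_A$ are more than $4\delta$ apart.

By Lemma G.1, a closed neighborhood of $\Gamma$ contains no other zero of $L$ and gives only finitely many critical values. Let $U$ be the part of this neighborhood where $L<\ell$. For small $\ell$, the set $U$ is open, $L=\ell$ on its boundary, and the only critical points in $\overline U$ are those of $\Gamma$. By compactness, we can also choose $\ell$ so that, for small $\sigma$ and every $A$,
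$$\theta\in U\text{ and }\|\theta_k\|\le b\text{ for all }k\notin A\quad\Longrightarrow\quad\operatorname{dist}(\theta,\Gamma_A)<\delta. \tag{5}$$
Apply Lemma G.2 with $E=L$, and set $\kappa_0=c_0/(d+3)$. From $U\cap\{L\le\ell/2\}$, the probability of leaving $U$ by time $2T$ is then at most $\mu^{d+2}/2$. This starting set contains $\mathcal R$ for small $\sigma$.

*Proof of (a) and (d).* Each $\theta'\in\Gamma$ is joined to a cell by a definable path in $\Gamma_{\operatorname{supp}\theta'}$. By Theorem 3.2 and a finite cover, $\Gamma$ has a neighborhood from which $\mathcal R$ is reached by time $1/\sigma$ with probability at least $\mu^{\gamma/4}$.

Gradient flow brings all of $\overline U$ into a compact subset of this neighborhood in a fixed time. By Grönwall's inequality, the diffusion tracks gradient flow for that time with probability tending to one, uniformly over $\overline U$. So from every point of $\overline U$, the set $\mathcal R$ is reached by time $2/\sigma$ with probability at least $\mu^{\gamma/2}$.

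By the Markov property, the probability of remaining in $U\setminus\mathcal R$ throughout a given interval of length $T$ is at most
$$(1-\mu^{\gamma/2})^{\lfloor\sigma T/2\rfloor}. \tag{6}$$
This is smaller than every power of $\mu$, which proves (a). For (d), first track gradient flow into $U\cap\{L<\ell/2\}$, and then apply the same bounds.

*Proof of (b).* The probability bound follows from Theorem 3.1 and a union bound over sets of $l$ blocks.

By (5), a regular round stays within $\delta$ of $\Gamma_{A_i\cup J}$. By continuity, it stays within $\delta$ of the component containing $C_i$. Suppose it ends in $\mathcal R_j$. On the compact cell $C_j$, the blocks in $A_j$ have norms bounded away from zero, so $A_j\subseteq A_i\cup J$. Thus $C_j$ is a connected subset of $\Gamma_{A_i\cup J}$ within distance $\delta+\sqrt\sigma$ of that component, and is contained in it.

*Proof of (c).* By (b), ending in $\mathcal R_j$ requires $|J|\ge H_{ij}-|A_i|$. This gives the upper bound.

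For the lower bound, take $A$ attaining $H_{ij}$. Apply Theorem 3.2 to paths in $\Gamma_A$ from points of $C_i$ to $C_j$, and take a finite cover of $C_i$. The process reaches $\mathcal R_j$ by time $1/\sigma$, without leaving $U$, with probability at least $\mu^{H_{ij}-|A_i|+\gamma}$.

Conditionally on this, with probability $1-o(1)$ it stays in $U$ until time $2T$, switches on no block outside $A_j$ in that period, and visits $\mathcal R$ during $[T,2T]$. Here we use Lemma G.2, Theorem 3.1 and (6). By the argument for (b), every such visit is to $\mathcal R_j$. ∎

## D Proof of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* We may assume that $\delta$ is small. Let $r=\min_i|A_i|$ and fix $\gamma<1/(8dN)$. After the first visit to $\mathcal R$, run $M=\lceil T_{\rm end}/T\rceil\ge\mu^{-d}$ consecutive rounds, stopping if one is irregular. All of them are regular with probability at least $1-M\mu^{d+2}\to1$.

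Let $n_i$ be the expected number of rounds started in $\mathcal R_i$, and let $\Phi_{ij}$ be the expected number of regular rounds from $\mathcal R_i$ to $\mathcal R_j$. Put $h_i=n_i\mu^{-|A_i|}$ and $\Delta=\mu^{-2d\gamma}$. The strong Markov property and Theorem 3.3(c) give
$$\Delta^{-1}h_i\mu^{H_{ij}}\le\Phi_{ij}\le\Delta h_i\mu^{H_{ij}}.$$

Relabel the cells so that $h_1\ge\dots\ge h_N$, and fix $l<N$. On every trajectory, the numbers of transitions into and out of $\{1,\dots,l\}$ differ by at most one. Let $Z_l=\sum_{i\le l<j}\mu^{H_{ij}}\ge\mu^d$. Since $H$ is symmetric,
$$\Delta^{-1}h_lZ_l\le\sum_{i\le l<j}\Phi_{ij}\le1+\sum_{i\le l<j}\Phi_{ji}\le1+\Delta h_{l+1}Z_l.$$
Hence $h_l\le\Delta^2(h_{l+1}+\mu^{-d})$. Also $h_N\le M\mu^{-r}$, because some cell has $r$ blocks. For every cell with $|A_i|\ge r+1$, it follows that
$$n_i\le\mu^{r+1}\Delta^{2N}\big(M\mu^{-r}+N\mu^{-d}\big)\le(N+1)\mu^{1-4dN\gamma}M=o(M).$$

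By Theorem 3.3(a) and (b), the expected number of rounds that are not quiet is also $o(M)$. Every remaining round stays within $\delta$ of $\Gamma^\star$. Regular rounds last between $T$ and $2T$, so the $M$ rounds cover the horizon, and the exceptional ones occupy time $o(T_{\rm end})$ in probability. By Theorem 3.3(d), so does the period before the first round. ∎

*Proof of Corollary 2.3.* Both losses are admissible. We construct a zero-loss path from the limit of gradient flow to a network with at most $r$ nonzero blocks.

In each hidden layer, choose at most $n$ neurons whose activation vectors on the training set span those of the whole layer. Move the incoming weights of every unit in the next layer linearly to weights that use only the chosen neurons and give the same preactivations. No activation on the training set changes.

At least $r$ neurons per layer now have no outgoing weights. The network $\theta^\star$ has at most $r$ neurons per layer with a nonzero outgoing weight. We can therefore build a copy of its hidden layers on the free neurons without affecting the output. Next, move the output weights linearly from the old network to the copy. Both fit the data, so the loss stays zero. Finally, shrink all unused weights to zero.

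In case (b), this path in weight space lifts to the parameters. First decrease $v_+^2$ and $v_-^2$ by equal amounts until one vanishes. Then represent each weight $w$ by $v_\pm=\sqrt{\max(\pm w,0)}$.

Take $R$ so large that the ball of radius $R$ contains this path and the gradient flow trajectory. Gradient flow for the modified loss then converges to a compact component $\Gamma$ that contains the path. This proves the first claim.

The second claim is a dimension count, in the manner of Sontag (2002). Let the inputs lie in $\mathbb R^D$. Fix one of the finitely many supports of size $r$. On it, $g(\theta,x)=f_\theta(x)-f_{\theta^\star}(x)$ is analytic on $\mathbb R^{rm}\times\mathbb R^D$.

Suppose that $g(\theta,\cdot)\not\equiv0$ and $g(\theta,x_i)=0$ for all $i$. For each $i$, some partial derivative $g_i$ of $g$ in $x$, possibly of order zero, satisfies $g_i(\theta,x_i)=0$ and $\nabla_xg_i(\theta,x_i)\ne0$. All such tuples $(\theta,x_1,\dots,x_n)$ therefore lie in countably many submanifolds of dimension $rm+nD-n<nD$. Their projections to $\mathbb R^{nD}$ have measure zero. ∎

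## E Proof of Theorem 2.1

Let $\mathcal P=\{u\ge0:Xu=y\}$. Almost surely, any $n$ columns of $X$ are independent, and $y$ is not in the span of any $n-1$ columns that omit an index of $S$. We fix such an $X$. Then:

- **(P1)** For every $j$, the only point of $\mathcal P$ supported in $S\cup\{j\}$ is $u^\star$.
- **(P2)** Every vertex of $\mathcal P$ other than $u^\star$ has exactly $n$ nonzero entries.

The diffusion does not explode, since $\mathcal A\|v\|^2\le C(1+\|v\|^2)$. We first control it at large norms. Write $\langle v\rangle=(1+\|v\|^2)^{1/2}$ and $E=L/\langle v\rangle^4$.

**Lemma E.1.** *There are $\ell,c>0$, $R\ge1$ and $\vartheta\in[1/2,1)$ such that the following hold on $\{E\le\ell\}$.*

*(a) If $\|v\|\ge R$, then for every unit $\lambda\in\mathbb R^n$ there is $k$ with $|v_k|\ge c\|v\|$ and $\langle X_k,\lambda\rangle\ge c$.*

*(b) $\|\nabla L\|\ge c\langle v\rangle^3E^\vartheta$, and $\langle\nabla E,\nabla L\rangle\ge\|\nabla L\|^2/(2\langle v\rangle^4)\ge32E^2$.*

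*Proof.* If (a) fails for all choices of constants, take a sequence of counterexamples with $E\to0$, $\|v\|\to\infty$ and $c\to0$. A limit of $(u/\|v\|^2,\lambda)$ gives a nonzero $z\ge0$ with $Xz=0$, and a unit $\lambda$ with $\langle X_k,\lambda\rangle\le0$ on $\operatorname{supp}z$. Since $\sum_kz_k\langle X_k,\lambda\rangle=0$, the vector $\lambda$ is orthogonal to all these columns. They are linearly dependent, so there are more than $n$ of them and they span $\mathbb R^n$. This is a contradiction.

For (b), note that $\partial_kL=v_k\langle X_k,Xu-y\rangle/n$. For $\|v\|\ge R$, apply (a) in the direction of the residual to get $\|\nabla L\|\ge c\langle v\rangle^3E^{1/2}$. For $\|v\|\le R$, use the gradient inequality of Łojasiewicz (1963): near a compact set of zeros of an analytic $L$, one has $\|\nabla L\|\ge cL^\vartheta$ for some $\vartheta<1$. After decreasing $\ell$, this proves the first bound.

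Decrease $\ell$ again so that $cE^\vartheta\ge8E$. The second bound then follows from
$$\langle\nabla E,\nabla L\rangle\ge\|\nabla L\|\big(\|\nabla L\|-4\langle v\rangle^3E\big)/\langle v\rangle^4.\qquad∎$$

Let $U_\infty=\{E<\ell\}$. We have $\|\nabla^jE\|\le C\langle v\rangle^{-j}$ for $j=1,2$, and $\Sigma\preceq\langle v\rangle^2I$. Lemma G.2 therefore applies. For small $\kappa$, a process started in $\{E\le\ell/2\}$ stays in $U_\infty$ for time $\mu^{-3/2}$ with probability tending to one.

**Lemma E.2.** *From $v\in U_\infty$ with $\|v\|>R$, the expected time to reach $\{\|v\|\le R\}$ or leave $U_\infty$ is at most $C\|v\|^{2-2\alpha}/\sigma^2$.*

*Proof.* Let $p=2-2\alpha\in(0,1)$, and let $\zeta\in(0,1)$ be a constant chosen below. Define
$$F_j(w)=\sqrt{w_j^2+\zeta^2\|w\|^2},\qquad F=\sum_jF_j,\qquad W(v)=\inf_{\lambda\in\mathbb R^n}F\big(v\odot e^{X^\top\lambda}\big)^p.$$
Constants in this proof do not depend on $\zeta$.

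We have $\|w\|\le F(w)\le2d\|w\|$. Lemma E.1(a) gives $\|v\odot e^{X^\top\lambda}\|\ge c\|v\|e^{c\|\lambda\|}$. So the infimum is attained, at a point with $\|\lambda\|\le C$.

As a function of $\lambda$, each $F_j$ is the square root of a positive combination of the functions $e^{2\langle X_k,\lambda\rangle}$, $k\in\operatorname{supp}v$. These columns span $\mathbb R^n$, so its Hessian in $\lambda$ is positive definite. By the implicit function theorem, $W$ is smooth on the region considered.

The function $W$ is invariant under $v\mapsto v\odot e^{X^\top\lambda}$. Since $\nabla L=v\odot X^\top(Xu-y)/n$, it follows that $\langle\nabla W,\nabla L\rangle=0$.

Fix the minimizer $\lambda$ at $v$, and let $w=v\odot e^{X^\top\lambda}$. Holding $\lambda$ fixed gives an upper bound for $W$ that touches it at $v$. Therefore
$$\mathcal AW(v)\le\frac{\sigma^2p}2\sum_k\rho(v_k)^{2\alpha}e^{2\langle X_k,\lambda\rangle}\Big[F^{p-1}\partial_k^2F-(1-p)F^{p-2}(\partial_kF)^2\Big](w).$$
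Differentiation gives $\partial_k^2F\le2\zeta^2\|w\|^2/F_k^3+d\zeta/\|w\|$. For $\epsilon\le\zeta$ we have $\rho(v_k)\le CF_k$, and always $F_k\ge\zeta\|w\|$. Hence
$$\rho(v_k)^{2\alpha}\,\partial_k^2F\le C\zeta^{2\alpha-1}\|v\|^{2\alpha-1}.$$
For the index $k$ maximizing $|w_k|$, we have $|\partial_kF|\ge|w_k|/F_k\ge c$ and $\rho(v_k)\ge c\|v\|$. Thus
$$\mathcal AW\le\sigma^2\big(C\zeta^{2\alpha-1}-c\big)\|v\|^{p+2\alpha-2}.$$
The exponent of $\|v\|$ is zero. Since $\alpha>1/2$, a small $\zeta$ gives $\mathcal AW\le-c\sigma^2/2$. Dynkin's formula and $0\le W\le C\|v\|^p$ finish the proof. ∎

*Proof of Theorem 2.1.* Let $\mathcal K=\{E\le\ell,\ \|v\|\le R\}$. Along gradient flow from $\mathcal K$, Lemma E.1(b) gives
$$\dot E\le-32E^2,\qquad\Big|\frac d{dt}\log\langle v\rangle\Big|\le\frac{\|\nabla L\|}{\langle v\rangle}\le-C\frac d{dt}E^{1-\vartheta}.$$
So these trajectories stay in a ball of some radius $R_1$ and approach the zero-loss set uniformly.

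Choose $R_2$ so that $R_2-1$ exceeds $R_1$ and exceeds $\|\sqrt u\|$ for every vertex $u$ of $\mathcal P$. We apply Theorem 3.3, with a small $\delta<1$, to the auxiliary loss $L+(\|v\|^2-R_2^2)_+^3$. Its diffusion agrees with ours until the exit from the ball of radius $R_2$.

The zero set $\Gamma$ of the auxiliary loss, and each $\Gamma_A$, is convex in the variable $u$. Each nonempty $\Gamma_A$ contains a vertex of $\mathcal P$, and a vertex is the only solution on its own support. Hence the $N$ cells are exactly the vertices. Write $\mathcal R_\star=\mathcal R(v^\star)$, and fix $\gamma<1/(10N)$.

*Step 1: one attempt to reach $v^\star$.* We claim that from any point of $\mathcal K$, with probability at least $\mu^{3N\gamma}$, the process reaches $\mathcal R_\star$ by time $\mu^{-1}$ without leaving the ball of radius $R_2$.

Each zero-loss point of norm at most $R_1$ is joined to a vertex by a segment in $u$ that uses no new coordinate. Track gradient flow, and then apply Theorem 3.2 with a finite cover, as in Section C. The process reaches some $\mathcal R_i$ by time $2/\sigma$, inside the ball, with probability at least $\mu^\gamma$.

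The linear function $\sum_{k\notin S}u_k$ has the unique minimizer $u^\star$ on $\mathcal P$. So if vertex $i$ is not $u^\star$, a bounded edge leads to a vertex $j$ with a smaller value. This edge uses at most $n+1$ coordinates, which is $|A_i|+1$ by (P2). By Theorem 3.2, from $\mathcal R_i$ the process reaches $\mathcal R_j$ by time $1/\sigma$, inside the ball, with probability at least $\mu^{1+\gamma/2}$. Call this a crossing. A round containing a crossing is not quiet.

For $l\le\mu^{-1+2\gamma}/4$, the first $l$ rounds are all quiet with probability at least $1/2$. The events "$l$ quiet rounds followed by a crossing" are disjoint. Summing over $l$, the process reaches $\mathcal R_j$ by time $\mu^{-1+\gamma}$ with probability at least $\mu^{3\gamma}$. At most $N-1$ edges are needed, which proves the claim.

*Step 2: repeated attempts.* Along gradient flow from the initialization, the function $\sum_k(u_k-u_k^\star\log u_k)$ is finite, is bounded below, and has derivative $-8L$. Since $L$ is nonincreasing, $L\to0$. The diffusion therefore enters a fixed bounded subset of $\{E\le\ell/2\}$ in a fixed time, with probability tending to one.

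From then on, wait until $\|v\|\le R$ and begin an attempt. End the attempt on reaching $\mathcal R_\star$, on reaching norm $R_2$, or after time $\mu^{-1}$. Repeat after each failure, and stop if the process leaves $U_\infty$.

By Lemma E.2, each wait has expected length $O(\sigma^{-2})$. By Step 1, the expected number of attempts is at most $\mu^{-3N\gamma}$. The expected total time is thus $O(\mu^{-1-3N\gamma})=o(\mu^{-3/2})$. Leaving $U_\infty$ by time $\mu^{-3/2}$ has probability $o(1)$. Hence $\mathcal R_\star$ is reached before that time with probability tending to one.

*Step 3: staying near $v^\star$.* Consider a regular round from $\mathcal R_\star$ in which at most one coordinate outside $S$ switches on. By (P1) and Theorem 3.3(b), it stays within $\delta$ of $v^\star$ and ends in $\mathcal R_\star$.

A round fails to be of this kind with probability at most $\mu^{2-4\gamma}+\mu^{d+2}=o(\mu^{3/2})$. Each round lasts at least one time unit. A union bound over $\lceil\mu^{-3/2}\rceil$ rounds shows that the process is still within $\delta$ of $v^\star$ at time $\mu^{-3/2}$, with probability tending to one. ∎

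## F Proof of Theorem 2.4

*Proof of (a).* Constants in this proof are universal. Let $h_k=\|X_k\|^2/n$. On the zero-loss set, $\operatorname{tr}\nabla^2L=2\langle h,u\rangle$. If $u^\star$ minimizes this linear function on $\mathcal P$, duality gives $\lambda$ with $\langle X_k,\lambda\rangle\le h_k$ for all $k$, and with equality on $S$.

With probability at least $0.96$, we have $\sum_{k\in S}h_k\ge c_1r$ and $\|\sum_{k\in S}X_k\|^2\le50nr$. Summing the equalities on $S$ then gives $n\|\lambda\|/2\ge\varrho$, where $\varrho=c_2\sqrt{nr}$ and $c_2\le1$. The inequalities say that no column lies in the open ball with center $n\lambda/2$ and radius $n\|\lambda\|/2$. So some open ball of radius $\varrho$, with the origin on its boundary, contains no column.

Every such ball has Gaussian measure at least $e^{-Cn/r}$. To see this, rotate it to $\{\|x\|^2<2\varrho x_1\}$.

- If $r>8/c_2^2$, the ball contains $\{t\le x_1\le2t,\ \sum_{i\ge2}x_i^2\le2n\}$, where $t=2n/\varrho\asymp\sqrt{n/r}$.
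- Otherwise $r$ is bounded and $\varrho\asymp\sqrt n$. The volume of the ball times the minimum density on it is at least $e^{-Cn}$.

For $n\le cr\log d$ with small $c$, this measure is at least $d^{-1/4}$.

We now use the $\varepsilon$-net theorem (Haussler and Welzl, 1987). For a class of VC dimension $V$, a sample of size at least $C(V/p)\log(2/p)$ meets every set of measure at least $p$, with probability at least $0.98$. Balls in $\mathbb R^n$ have VC dimension $n+1=O(\sqrt d\log d)$. So for large $d$, the $d$ columns meet every ball above. With probability at least $0.9$, therefore, $u^\star$ is not a minimizer, and by convexity not a local minimizer.

On this event, there is $z\in\ker X$ with $z_k\ge0$ for $k\notin S$ and $\langle h,z\rangle<0$. Some $z_k$ with $k\notin S$ is positive, since the columns in $S$ are independent. The coordinates of the label noise diffusion are stochastic exponentials and never vanish. For $\Psi(v)=\sum_kz_k\log|v_k|$, Itô's formula gives
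$$d\Psi=-\tfrac12\sigma_t^2\langle h,z\rangle\,dt\ge0.$$
But $\Psi(v)\to-\infty$ as $|v|\to v^\star$. This gives $\delta$.

If $\int\sigma_t^2dt=\infty$, then $\Psi\to+\infty$. Since $\Psi$ is bounded above on every ball around $v^\star$ of radius less than $\min_{k\in S}v_k^\star$, the last claim follows. ∎

*Proof of (b).* The norm $\|\theta\|$ is a one-dimensional diffusion. By the radial formula in Lemma A.1, it has an invariant measure $\pi$ whose density on $[0,1]$ is
$$s^{m-1}\rho^{\nu-m+1-2\alpha}=s^{\nu-2\alpha}(s/\rho)^{m-1-\nu+2\alpha}.$$
The last factor is nondecreasing, so $\pi([0,\delta])\le\delta^{1+\nu-2\alpha}\pi([0,1])$. One-dimensional diffusions are stochastically monotone in their starting point. Writing $\Pr_s$ for a start at norm $s$,
$$\pi([0,1])\,{\Pr}_1(\|\theta(t)\|\le\delta)\le\int_0^1{\Pr}_s(\|\theta(t)\|\le\delta)\,\pi(ds)\le\pi([0,\delta]).\qquad∎$$

*Proof of (c).* It suffices to treat $n=r$. Choose $j\in S$ uniformly, and reveal $S'=S\setminus\{j\}$ to the estimator. The posterior probability $\pi_k$ that $j=k$ is proportional to the density $\omega_k$ of $y$ given the columns indexed by $S'\cup\{k\}$.

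Condition on $y$ and the true columns, whose joint law does not depend on $d$. Then $\omega_j$ is finite. The $\omega_k$ with $k\notin S$ are i.i.d., and are positive with positive probability, for example when $X_k$ is close to $X_j$. Hence $\pi_j\to0$ in probability.

The optimal success probability is $\mathbb E\max_k\pi_k$. Its square is at most $\mathbb E\sum_k\pi_k^2=\mathbb E\pi_j\to0$. ∎

## G Helper Lemmas

**Lemma G.1** (standard o-minimal facts; see van den Dries and Miller, 1996). *In $\mathbb R_{\rm an,exp}$:*

- *A definable set has finitely many connected components. Any two points of a component are joined within it by a continuous definable path.*
- *A definable function of one variable is piecewise monotone. In particular, a continuous definable path on $[0,1]$ has finite length.*
- *A definable real-valued $C^1$ function has finitely many critical values.*
- *Real powers are definable, and so are compositions of definable maps.*

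**Lemma G.2.** *Let $U$ be open and let $E\ge0$ be $C^2$, with $E<\ell$ on $U$ and $E=\ell$ on $\partial U$. Suppose that $\langle\nabla E,\nabla L\rangle$ is nonnegative on $U$, and bounded below by a positive constant on $U\cap\{E\ge\ell/2\}$. Suppose that $\nabla E^\top\Sigma\nabla E$ and $\operatorname{tr}(\Sigma\nabla^2E)$ are bounded on $U$, uniformly in $\epsilon\le1$, and that the diffusion does not explode in $U$.*

*Then there is $c_0>0$, independent of $\kappa$, such that for small $\sigma$ and all $t\ge1$, the probability of leaving $U$ by time $t$ from $U\cap\{E\le\ell/2\}$ is at most $te^{-c_0/\sigma^2}$.*

*Proof.* For $V=e^{\lambda E/\sigma^2}$,
$$\mathcal AV=V\Big[\frac\lambda{\sigma^2}\Big(-\langle\nabla E,\nabla L\rangle+\frac\lambda2\nabla E^\top\Sigma\nabla E\Big)+\frac\lambda2\operatorname{tr}(\Sigma\nabla^2E)\Big].$$
For a small fixed $\lambda$ and small $\sigma$, this is nonpositive on $U\cap\{E\ge\ell/2\}$. Elsewhere in $U$ it is at most $C\sigma^{-2}e^{\lambda\ell/(2\sigma^2)}$. By Dynkin's formula, the exit probability is at most $(1+Ct/\sigma^2)e^{-\lambda\ell/(2\sigma^2)}$. Take $c_0=\lambda\ell/4$. ∎

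**Lemma G.3.** *Let $Q$ be the law obtained from (1) by replacing $-\nabla L$ with an adapted drift $g$, bounded while the process is in a given ball. Let $\mathcal E$ be an event on a finite time interval on which the path stays in that ball and $\int(g+\nabla L)^\top\Sigma^{-1}(g+\nabla L)\,dt\le\chi$. Then for every $x>0$,*
$$\Pr(\mathcal E)\ge e^{-(x+\chi/2)/\sigma^2}\Big(Q(\mathcal E)-e^{-x^2/(2\chi\sigma^2)}\Big).$$

*Proof.* Stop both processes when they leave the ball. By Girsanov's theorem, the density of the original law with respect to $Q$ is $\exp(M-\langle M\rangle/2)$. Here $M$ is a continuous $Q$-martingale with $\langle M\rangle\le\chi/\sigma^2$ on $\mathcal E$. The exponential martingale inequality gives
$$Q\big(M<-x/\sigma^2,\ \langle M\rangle\le\chi/\sigma^2\big)\le e^{-x^2/(2\chi\sigma^2)}.$$
On the rest of $\mathcal E$, the density is at least $e^{-(x+\chi/2)/\sigma^2}$. ∎
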